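\documentclass[11pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Beyond the Worst-Off Household: Tight Bounds for Element-Wise Leximin Division of Electricity on Trees and Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beyond the Worst-Off Household}
\institute{}
\maketitle

\begin{abstract}
When a grid cannot serve all households at once, they must take turns, and the leximin rule says how long each should be connected. Hartman, Baghel and Segal-Halevi gave an FPTAS for this rule on tree networks. Their notion of approximation, however, is met by any allocation that treats the worst-off household well enough. We ask, in the same model, how well the whole leximin vector can be approximated \emph{element-wise}: for every $k$, the $k$-th smallest connection time should fall short of its leximin value by at most a given factor.

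For $n$ households on a tree, we show that the best factor attainable in polynomial time is $\Theta(\log n)$, unless P${}={}$NP. The lower bound holds at depth two, even if the algorithm may use any constant multiple of the supply. The upper bound is a black-box reduction to approximate utilitarian optimization that applies to all lotteries with $0/1$ utilities.

On a star, which is the case of knapsack lotteries, the factor $2+\epsilon$ is attainable in quasi-polynomial time. More generally, for $a,b\in[0,1]$, the factor $O(\log^b n)$ is attainable in time $(\text{input length})^{O(\log^a n)}$ if $a+b\ge1$. Under the Exponential Time Hypothesis, it is not attainable in that time if $a+b<1$.
\end{abstract}

\section{Introduction}

Where generation falls short of demand, grid operators rotate outages among their customers. The rotation decides how many hours of power each family gets, so it should be chosen fairly. Hartman, Baghel and Segal-Halevi~\cite{HBS} model this task as follows. At each moment, the connected households must fit within the supply, and must form a connected part of the network together with the power station. The goal is a \emph{leximin} allocation, whose sorted vector of connection times is lexicographically largest. They prove that finding one is NP-hard, and give a Fully Polynomial-Time Approximation Scheme (FPTAS) for tree networks.

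The reason to prefer leximin to the plain egalitarian rule is that it also protects the households that are not the worst-off. An approximation should preserve this protection. The guarantee in~\cite{HBS}, taken from~\cite{HAHS}, is that the output is lexicographically at least $(1-\epsilon)$ times the optimum. But once the smallest utility exceeds $(1-\epsilon)$ times its optimal value, this comparison is decided at the first entry. An allocation can meet the guarantee for every $\epsilon>0$ while half of the households receive a $2/n$ fraction of their leximin time (see Section~\ref{sec:fair}).

How well can the \emph{whole} leximin vector be approximated? We use the notion of Kleinberg, Rabani and Tardos~\cite{KRT}. An allocation has \emph{element-wise factor} $\beta$ if, for every $k$, its $k$-th smallest utility is at least $1/\beta$ times the $k$-th smallest leximin utility. We answer the question on trees and on stars.

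\paragraph{Contributions.}
Throughout, as in~\cite{HBS}, a household's utility is its total connection time.

On trees, the best element-wise factor attainable in polynomial time is $\Theta(\log n)$, unless P${}={}$NP. In particular, the FPTAS cannot be strengthened to any constant element-wise factor. The lower bound (Theorem~\ref{thm:tree}) holds on trees of depth two, even if the algorithm is given a constant multiple of the supply. If each household is compared with its own leximin utility, the lower bound becomes $n^{1/2-\epsilon}$.

The matching upper bound (Theorem~\ref{thm:upper}) is a general reduction. It turns an $\alpha$-approximate weighted-utilitarian solver into an algorithm with element-wise factor $(8/\alpha)\log_2(16/r)$, where $r\ge1/n$ is the optimal egalitarian welfare. So on trees the factor is constant whenever everyone can be connected for a constant fraction of the time, and the logarithmic dependence on $1/r$ is also tight. The reduction uses only the fact that utilities from a single configuration are $0$ or $1$.

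Stars, where there are no geographic constraints, behave differently. For each $k\ge2$ we obtain the factor $O(1+(\log n)/k)$ in time $n^{O(k)}$ times a polynomial, and we obtain the factor $2+\epsilon$ in quasi-polynomial time (Theorem~\ref{thm:staralg}). Under the Exponential Time Hypothesis (ETH), the exponents of $\log n$ in this trade-off are optimal (Theorem~\ref{thm:starhard}). For example, polynomial time does not suffice for the factor $(\log n)^{1-\epsilon}$, although the utilitarian problem is the ordinary Knapsack problem.

\subsection{Related Work}

\paragraph{Electricity division and knapsack lotteries:}
Baghel, Ravsky and Segal-Halevi~\cite{BRS} approximate the egalitarian connection time, without geographic constraints, using bin packing. The same feasible sets arise in the giveaway lotteries of Arbiv and Aumann~\cite{AA}, who study the leximin rule for them. Our results on stars therefore apply to these lotteries too. The geographic model is from~\cite{HBS}. Its utilitarian problem has an FPTAS on trees~\cite{JN,HBS}, and on general graphs it is the rooted budgeted node-weighted Steiner tree problem~\cite{BHL}.

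\paragraph{Leximin approximation:}
Hartman, Aumann, Hassidim and Segal-Halevi~\cite{HAHS} reduce their notion of leximin approximation to utilitarian optimization with no loss in the factor. They also show that the element-wise notion is strictly stronger than theirs. Our results quantify the computational price of the difference. Other notions appear in~\cite{HHAS,HPRS}. Element-wise approximation was studied for routing in~\cite{KRT}, and Abernethy, Schapire and Syed~\cite{ASS} study the sensitivity of the leximin vector to small errors. We know of no earlier non-trivial element-wise bounds for electricity division or for knapsack lotteries with binary-encoded sizes.

\paragraph{Techniques:}
Combining solutions for geometrically spaced scales is a known route to logarithmic fairness guarantees~\cite{KK,GM}. What we add is a way to serve the full optimal number of agents at each scale using only an approximate solver. The pruning argument in our lower bounds comes from the theory of membership-comparable sets~\cite{BKS,Ogi}. The lower bound for stars also uses random masks, in the spirit of~\cite{FK,IKOS}, and the grouping of constraints familiar from lower bounds for $k$-SUM~\cite{PW}.

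\section{Model}

We use the model of~\cite{HBS}. An instance $\mathcal I$ has a set $N=\{1,\dots,n\}$ of agents, rational demands $d_i>0$, a rational supply $S$, and a graph $G$ on $N\cup\{s\}$, where $s$ is the power station. We write $|\mathcal I|$ for its length in bits. In a \emph{star}, every agent is adjacent only to $s$. The base of $\log$ is $2$.

\paragraph{Configurations.}
A set $C\subseteq N$ is a \emph{feasible configuration} if $\sum_{i\in C}d_i\le S$ and $C\cup\{s\}$ induces a connected subgraph. Agents that belong to no feasible configuration can be found by a shortest-path computation, and we assume that they have been removed.

\paragraph{Allocations and utilities.}
An \emph{allocation} is a finite list of feasible configurations with positive durations that sum to $1$. The utility $u_i$ of agent $i$ is the total duration of the configurations that contain $i$. Let $r$ be the maximum of $\min_i u_i$ over all allocations. Serving the agents in turn shows that $r\ge1/n$.

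\subsection{Fairness Measurements}\label{sec:fair}

Let $u^\uparrow$ denote the vector $u$ sorted in non-decreasing order. An allocation is \emph{leximin-optimal} if it maximizes $u^\uparrow$ lexicographically. The attainable utility vectors form a convex polytope, so all leximin-optimal allocations have the same utility vector $u^*$. We will often use the following standard property (see~\cite{RL}).

\begin{lemma}\label{lem:bottleneck}
If $w$ is the utility vector of an allocation and $w_i>u^*_i$, then some agent $j$ satisfies $w_j<u^*_j\le u^*_i$.
\end{lemma}
\begin{proof}
Otherwise, move from $u^*$ a small step towards $w$. No agent with utility at most $u^*_i$ loses, agent $i$ gains, and all other agents stay above $u^*_i$. This is a leximin improvement. \qed
\end{proof}

\paragraph{Approximations.}
An allocation with utility vector $u$ has
\begin{itemize}
\item \emph{element-wise factor} $\beta$ if $u^\uparrow_k\ge (u^*)^\uparrow_k/\beta$ for all $k$;
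\item \emph{household-wise factor} $\beta$ if $u_i\ge u^*_i/\beta$ for all $i$.
\end{itemize}
The second property implies the first. In~\cite{HAHS,HBS}, an allocation is called an \emph{$\alpha$-leximin-approximation} if $u^\uparrow$ is lexicographically at least $\alpha(u^*)^\uparrow$. This holds whenever $\min_i u_i>\alpha r$.

\paragraph{Example.}
Take a star with $S=3$, with $m$ agents of demand $2$ and $m$ agents of demand $1/m$. The leximin rule gives each large agent $1/m$ and each small agent $1$. The allocation that gives every agent $1/m$ is a $(1-\epsilon)$-leximin-approximation for every $\epsilon\in(0,1)$. Its best element-wise factor is $m=n/2$.

\section{Beating a Logarithmic Factor on Trees is NP-Hard}

Our lower bounds are stated for deterministic algorithms and use Turing reductions.

\begin{theorem}\label{thm:tree}
Assume P${}\ne{}$NP, and fix $\sigma\ge1$. Consider polynomial-time algorithms that may use the supply $\sigma S$, while $u^*$ and $r$ are defined by the supply $S$. No such algorithm attains any of the following on all sufficiently large trees of depth two:
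\begin{enumerate}
\item[(a)] element-wise factor $(\log n)/(25\sigma)$;
\item[(b)] element-wise factor $\log(1/r_0)/(50\sigma)$ on the instances with $r\ge r_0$, for any fixed $r_0\in(0,1/64]$;
\item[(c)] household-wise factor $n^{1/2-\epsilon}$, for any fixed $\epsilon\in(0,1/2)$.
\end{enumerate}
\end{theorem}

The idea is to build $J$ groups of agents of geometrically increasing sizes. The answer to a hard question determines which group the leximin rule treats generously. No allocation can imitate all $J$ outcomes, so a good approximation reveals an outcome that does not occur. We first show that this information suffices to solve an NP-complete problem.

\subsection{From Approximation to Pruning}

Let $H$ be an instance of \textsc{3-Coloring}, and let $\nu$ be its number of vertices plus edges. A \emph{candidate} is an assignment of colors from $\mathbb Z_3$ to some of the vertices. It is \emph{good} if it extends to a proper coloring of $H$. A \emph{$J$-pruner}, for $J\ge2$, receives candidates $\kappa_0,\dots,\kappa_{J-1}$ defined on the same vertex set, and returns an index. The only requirement is that, if exactly one candidate $\kappa_{j^*}$ is good, then the returned index is not $j^*$.

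\begin{lemma}[cf.~\cite{BKS,Ogi}]\label{lem:prune}
One can decide whether $H$ is 3-colorable with at most $2J\nu$ calls to a $J$-pruner and $\mathrm{poly}(J,\nu)$ additional time.
\end{lemma}
\begin{proof}
Keep a list of fewer than $J$ candidates on the first $i$ vertices, starting from the empty assignment. To advance $i$, extend each candidate in all three ways. Then, while the list has at least $J$ members, run the pruner on $J$ of them and delete the one it returns. A good candidate is deleted only if another good candidate remains. Hence $H$ is 3-colorable if and only if the final list contains a proper coloring. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that from the $J$ candidates we construct an instance, an integer $D\ge1$ and a number $\theta>0$ such that, if $\kappa_{j^*}$ is the only good candidate, then at least $D2^{j^*}$ agents have $u^*_i\ge\theta/2^{j^*}$. Suppose that an algorithm attains element-wise factor $\beta$ on this instance, using configurations of at most $Q$ agents. If $\beta<JD\theta/(2Q)$, then one call to the algorithm yields a $J$-pruner.
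\end{lemma}
\begin{proof}
Let $u$ be the utility vector of the output. Call $j$ \emph{plausible} if at least $D2^j$ agents have $u_i\ge\theta/(\beta2^j)$. If $\kappa_{j^*}$ is the only good candidate, then $j^*$ is plausible. So the pruner may return any index that is not plausible.

Suppose that all indices are plausible, and rank the agents from the largest utility down. The ranks $1,\dots,D$ contribute at least $D\theta/\beta$ to $\sum_iu_i$. For each $1\le j<J$, the ranks in $(D2^{j-1},D2^j]$ contribute at least $D\theta/(2\beta)$. Hence $Q\ge\sum_iu_i\ge JD\theta/(2\beta)$, a contradiction. \qed
\end{proof}

Both of our constructions use the \emph{digit rule}: if $\sum_{i=0}^m\lambda_iB^i=0$, where $B\ge2$ and all $\lambda_i$ are integers and $|\lambda_i|<B$ for $i<m$, then every $\lambda_i$ is $0$. This follows by reducing modulo $B$ repeatedly.

\subsection{The Network}

Let $J\ge3$. By the NP-completeness of \textsc{Partition}, we can map each candidate $\kappa_j$ in polynomial time to non-negative integers $z_{j,1},\dots,z_{j,q}$ such that $\kappa_j$ is good if and only if $\sum_i\pm z_{j,i}=0$ for some choice of signs. By padding with zeros, we let $q\ge\nu$ be a fixed polynomial in $\nu$. Choose an integer $B>q\max\{1,\max_{j,i}z_{j,i}\}$, and put
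\[
\delta:=qB^{q+1}+\sum_{i=1}^qB^i .
\]
A \emph{$j$-kit} consists of $2q$ agents, called \emph{workers}, with demands $B^{q+1}+B^i\pm z_{j,i}$ for $i=1,\dots,q$. Its total demand is $2\delta$. If $\kappa_j$ is good, the kit splits into two \emph{halves} of demand $\delta$ each.

Conversely, suppose that some workers, taken from any number of $j$-kits, have total demand $\delta$. Each demand exceeds $B^{q+1}>\delta/(q+1)$, so there are at most $q$ of these workers. By the digit rule, there is exactly one for each $i$, and their terms $\pm z_{j,i}$ sum to zero. So $\kappa_j$ is good.

The network has parameters $P$ and $m_0,\dots,m_{J-1}$, where each $m_j$ divides $P$. Put $D:=J(q+1)$ and $S:=3J\delta+1/2$. The children of $s$ are:
\begin{itemize}
\item $2JP$ \emph{anchors}, each of demand $(2J-1)\delta$;
\item for each $j$, a group of $m_j$ \emph{gates}, each of demand $J\delta$.
\end{itemize}
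The children of each gate in group $j$ are the workers of $JP/m_j$ separate $j$-kits, and $D-1$ \emph{dependents} of demand $1/(2D)$ each.

\begin{lemma}\label{lem:gates}
If $\kappa_{j^*}$ is the only good candidate, then every gate in group $j^*$, and each of its dependents, has leximin utility at least $2/(3m_{j^*})$.
\end{lemma}
\begin{proof}
Let the \emph{price} of a configuration be the total demand of its anchors and workers. This is an integer. Two anchors exceed the supply, so a feasible configuration with no gate has price at most $(2J-1)\delta$. With one gate the price is at most $2J\delta$, and with more gates it is at most $J\delta$. Call a feasible configuration \emph{tight} if its price is $2J\delta$. A tight configuration has exactly one gate. If it also has an anchor, then its workers have total demand $\delta$, so the gate is in group $j^*$.

Consider the following tight configurations. Group $j^*$ has $2JP$ kit halves. Serve each of them with its gate and with a different anchor. In every other group, split the kits of each gate into batches of $J$ kits, and serve each batch with its gate. This gives $P$ batches per group. Always serve the dependents with their gate.

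There are $(3J-1)P$ configurations in total. Give each the duration $\tau:=1/((3J-1)P)$. Then every agent receives at least $\tau$, and the anchors and workers receive exactly $\tau$.

A leximin-optimal allocation therefore gives everyone at least $\tau$, so its average price is at least that of the allocation above, which is $2J\delta$. Hence it uses only tight configurations, and it gives every anchor and worker exactly $\tau$.

The anchors are thus connected for a total time $2JP\tau>2/3$. Throughout this time, one gate of group $j^*$ is connected, with workers of total demand $\delta$. The workers below one such gate have total demand $2JP\delta/m_{j^*}$, and each is connected for time $\tau$. So this gate can accompany the anchors for time at most $2JP\tau/m_{j^*}$. As the group has $m_{j^*}$ gates, equality holds for each of them.

Finally, a tight configuration leaves room $1/2$ for the dependents of its gate, which is enough for all of them. By Lemma~\ref{lem:bottleneck}, they are connected whenever the gate is. \qed
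\end{proof}

\begin{proof}[of Theorem~\ref{thm:tree}]
Consider a configuration that is feasible for the supply $\sigma S\le4\sigma J\delta$. It has at most $4\sigma$ gates. A gate has demand $J\delta$ and accounts for at most $D$ agents together with its dependents. Each worker or anchor has demand at least $J\delta/D$. So the configuration has at most $Q:=4\sigma D$ agents.

For (a) and (b), take $m_j=2^j$ and $P=2^{J-1}$. Then $n=O(qJ^22^J)$. By Lemmas~\ref{lem:count} and~\ref{lem:gates} with $\theta=2/3$, any element-wise factor below $J/(12\sigma)$ yields a $J$-pruner.

For (a), let $J=\lceil2\log q\rceil$. For large $\nu$ we have $n\le4^J$, so $(\log n)/(25\sigma)<J/(12\sigma)$.

For (b), let $J=\lfloor\frac12\log(1/r_0)\rfloor\ge3$. Serving each anchor alone and all kits in batches shows that $r\ge1/(3JP)\ge4^{-J}\ge r_0$, whatever the candidates are. Moreover, $\log(1/r_0)/(50\sigma)\le4J/(50\sigma)<J/(12\sigma)$.

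For (c), take $m_j=P=1$ and $J=q^{\lceil1/\epsilon\rceil}$. Then $n=O(qJ^2)=O(J^{2+\epsilon})$, so $n^{1/2-\epsilon}=o(J)$. Some gate receives at most $4\sigma/J$ from the algorithm. For large $\nu$, Lemma~\ref{lem:gates} shows that its index is not $j^*$, so the pruner may return this index.

In all three cases the instance has size polynomial in $\nu$, and Lemma~\ref{lem:prune} gives P${}={}$NP. \qed
\end{proof}

\section{A Logarithmic Factor from a Utilitarian Solver}

For weights $v\in\mathbb Q_{\ge0}^n$, write $v(C):=\sum_{i\in C}v_i$. For $\alpha\in(0,1]$, an \emph{$\alpha$-solver} receives $v$ and returns a feasible configuration $C$ such that $v(C)\ge\alpha\, v(C')$ for every feasible $C'$. In this section, the feasible configurations may be any family of sets whose union is $N$.

\begin{theorem}\label{thm:upper}
With $\mathrm{poly}(n,1/\alpha)$ time and calls to an $\alpha$-solver, one can compute an allocation whose utility vector $u$ satisfies
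\[
u^\uparrow_k\ \ge\ \frac{\alpha}{8\log(16/r)}\; w^\uparrow_k\qquad\text{for all }k,
\]
for the utility vector $w$ of every allocation. In particular, its element-wise factor is $(8/\alpha)\log(16/r)$.
\end{theorem}

A \emph{schedule} is like an allocation, except that its total duration is arbitrary. The main step handles one utility level $1/t$. It may use extra time, but it must not miss even one agent in the count, since adjacent entries of $w^\uparrow$ can be far apart.

\begin{lemma}\label{lem:scale}
For an integer $t\ge1$, let $n_t$ be the largest number of agents that have utility at least $1/t$ in a single allocation. With $\mathrm{poly}(n,t,1/\alpha)$ time and solver calls, one can compute a schedule of duration at most $4/\alpha+4/t$ in which at least $n_t$ agents are each connected for time at least $1/t$.
\end{lemma}
\begin{proof}
Put $g:=\lceil t/\alpha\rceil$, $m:=(2ng)^2$ and $\eta:=1/(2ng^2)$. The algorithm has three steps, the first of which is online gradient ascent~\cite{Zin}.
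\begin{enumerate}
\item Start with $v^1=0$. For $h=1,\dots,m$, let $C_h$ be the solver's answer to $v^h$. Put $e_i^h:=1-g\cdot\mathbf 1[i\in C_h]$, and let $v_i^{h+1}$ be the point of $[0,1]$ nearest to $v_i^h+\eta e_i^h$.
\item Schedule each $C_h$ for time $2g/(tm)$. Let $x_i$ be the fraction of indices $h$ with $i\in C_h$. \emph{Mark} all agents with $x_i\ge1/(2g)$.
\item Repeat $2g$ times: among $C_1,\dots,C_m$, choose a configuration with the most unmarked agents, schedule it for time $1/t$, and mark its agents.
\end{enumerate}
The duration is $4g/t\le4/\alpha+4/t$, and every marked agent is connected for time at least $1/t$. It remains to count the marked agents.

Let $A$ be a set of $n_t$ agents that all have utility at least $1/t$ in some allocation. By averaging over that allocation, some feasible configuration has weight at least $v^h(A)/t$. Hence $g\,v^h(C_h)\ge v^h(A)$, and
\begin{equation}\label{eq:round}
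\sum_iv_i^he_i^h=v^h(N)-g\,v^h(C_h)\le v^h(N\setminus A)\le n-n_t .
\end{equation}
For $z\in\{0,1\}$, since $|e_i^h|\le g$,
\[
(v_i^{h+1}-z)^2\le(v_i^h-z)^2+2\eta e_i^h(v_i^h-z)+\eta^2g^2 .
\]
Summing over $h$ and dividing by $2\eta m$ gives
\[
z(1-gx_i)\le\frac1m\sum_hv_i^he_i^h+\frac1{2\eta m}+\frac{\eta g^2}2=\frac1m\sum_hv_i^he_i^h+\frac1{2n}.
\]
Let $y_i:=\min\{1,gx_i\}$. The maximum of the left-hand side over $z$ is $1-y_i$. Summing over $i$ and using~\eqref{eq:round}, we get $\sum_iy_i\ge n_t-1/2$.

Let $U$ be the set of agents left unmarked by Step~2, and let $Y:=\sum_{i\in U}y_i$. Each $i\in U$ has $y_i=gx_i<1/2$. So, as long as Step~3 has marked fewer than $Y$ agents, the values $y_i$ of the unmarked agents sum to at least $Y/2$, and their values $x_i$ sum to at least $Y/(2g)$. Then some $C_h$ contains at least $Y/(2g)$ unmarked agents. Thus the $2g$ rounds of Step~3 mark at least $Y$ agents.

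The total number of marked agents is at least $|N\setminus U|+Y\ge\sum_iy_i\ge n_t-1/2$. As it is an integer, it is at least $n_t$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:scale} for $t=1,2,4,\dots$, and stop at the first value $T$ whose schedule connects every agent for time at least $1/T$. Since $n_t=n$ for $t\ge1/r$, we have $T<2/r\le2n$. Concatenate the schedules. Their total duration $\Delta$ satisfies
\[
\Delta\le\frac4\alpha\bigl(\log(1/r)+2\bigr)+8\le\frac4\alpha\log(16/r).
\]
Divide all durations by $\Delta$ to obtain an allocation.

Fix $w$ and $k$ with $\lambda:=w^\uparrow_k>0$. Let $t$ be the least power of two with $t\ge1/\lambda$. Then $1/t>\lambda/2$ and $n_t\ge n-k+1$. If $t\le T$, the schedule for $t$ connects at least $n-k+1$ agents for time at least $\lambda/2$ each. If $t>T$, the schedule for $T$ does so. In both cases $u^\uparrow_k\ge\lambda/(2\Delta)$. \qed
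\end{proof}

\begin{corollary}\label{cor:upper}
On trees, element-wise factor $16\log(16/r)\le16\log(16n)$ is attainable in polynomial time. On general graphs, for $\epsilon\in(0,1]$, element-wise factor $O(\epsilon^{-2}\log^2n)$ is attainable in time polynomial in $|\mathcal I|$ and $1/\epsilon$ if the algorithm may use the supply $(1+\epsilon)S$.
\end{corollary}
\begin{proof}
On trees, the FPTAS of~\cite{JN,HBS} provides a $\frac12$-solver. On general graphs, Theorem~3 of~\cite{BHL} finds in polynomial time a connected set that contains $s$, has demand at most $(1+\epsilon)S$, and has weight $\Omega(\epsilon^2/\log n)$ times the optimum for the supply $S$. The proof of Lemma~\ref{lem:scale} uses only this weight guarantee, and schedules only sets returned by the solver. \qed
\end{proof}

\section{Star Networks: Trading Time for Accuracy}

The reduction behind Theorem~\ref{thm:tree} runs in polynomial time. So, under ETH, even quasi-polynomial time does not give a sublogarithmic factor on trees. On stars it gives a constant factor.

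\subsection{An Algorithm}

\begin{theorem}\label{thm:staralg}
Let $k\ge2$ be an integer, let $\epsilon\in(0,1)$, and put $\gamma:=\max\{1,(1+\lceil\ln n\rceil)/(k-1)\}$. On stars, household-wise factor $(1+\epsilon)(1+\gamma)$ is attainable in time $n^{O(k)}\,\mathrm{poly}(|\mathcal I|,1/\epsilon)$. In particular, $k=2+\lceil\ln n\rceil$ gives the factor $2(1+\epsilon)$.
\end{theorem}

Order the agents so that $d_1\ge\dots\ge d_n$. Call $i$ \emph{large} if $d_i>S/k$, and \emph{small} otherwise. The large agents alone have $n^{O(k)}$ feasible configurations. So we can compute the leximin vector $\bar u$ of the instance restricted to them exactly, by the usual sequence of linear programs. If there are no small agents, we are done. Otherwise, let $\tau$ be the (unknown) leximin utility of the first small agent. For each small agent $j$, put
\[
D_j:=\sum_{l\ge j}d_l,\qquad e_j:=\min\Bigl\{1,\frac{S}{kD_j}\Bigr\}.
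\]

\begin{lemma}\label{lem:structure}
Every large agent $i$ has $u^*_i=\min\{\bar u_i,\tau\}$. Every small agent $j$ has $\tau\le u^*_j\le\tau+e_j$.
\end{lemma}
\begin{proof}
Fix a leximin-optimal allocation. If $i<j$ and $u^*_i>u^*_j$, then some configuration contains $i$ but not $j$. Replacing $i$ by $j$ there contradicts Lemma~\ref{lem:bottleneck}. Hence $u^*_1\le\dots\le u^*_n$. In particular, large agents have $u^*_i\le\tau$ and small agents have $u^*_j\ge\tau$.

Put $a_i:=\min\{\bar u_i,\tau\}$ for large $i$, and suppose that $a_i\ne u^*_i$ for some $i$. Choose such an $i$ for which $\mu:=\min\{a_i,u^*_i\}$ is smallest. Note that $\mu<\tau$.
\begin{itemize}
\item If $u^*_i<a_i$, apply Lemma~\ref{lem:bottleneck} to the vector $\bar u$ extended by zeros. It gives an agent $j$ with $u^*_j\le\mu<\tau$, who must be large, and $\bar u_j<u^*_j$.
\item If $a_i<u^*_i$, then $\bar u_i=\mu$. Apply Lemma~\ref{lem:bottleneck} in the restricted instance to the restriction of $u^*$. It gives a large agent $j$ with $u^*_j<\bar u_j\le\mu$.
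\end{itemize}
In both cases $a_j\ne u^*_j$ and $\min\{a_j,u^*_j\}<\mu$, contradicting the choice of $i$.

Now let $i$ be the last agent with $u^*_i=\tau$. This agent is small. In every configuration of our allocation that omits $i$, the agents $l>i$ have total demand less than $d_i$. Otherwise, replacing all of them by $i$ would contradict Lemma~\ref{lem:bottleneck}. Each $l>i$ is connected without $i$ for time at least $u^*_l-\tau$. Therefore
\[
\sum_{l>i}d_l(u^*_l-\tau)\le d_i\le S/k .
\]
Since $u^*$ is non-decreasing, $D_j(u^*_j-\tau)\le S/k$ for every small $j$. Also $u^*_j-\tau\le1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:staralg}]
We mix two allocations. For $t>0$, let $f(t)$ be the vector with entries $\min\{\bar u_i,t\}$ for large agents and $t$ for small agents. By Lemma~\ref{lem:structure}, $f(t)\le u^*$ whenever $t\le\tau$.

The reduction of~\cite{HAHS} says that, for any non-negative utilities, an FPTAS for weighted-utilitarian welfare gives an FPTAS for maximizing the smallest expected utility of a lottery. Apply it with accuracy $\epsilon':=\epsilon/4$ to the utilities $\mathbf 1[i\in C]/f_i(t)$, using the Knapsack FPTAS. If $t\le\tau$, the resulting allocation has utility vector at least $(1-\epsilon')f(t)$. Try $t=1,(1-\epsilon'),(1-\epsilon')^2,\dots$ until this inequality holds. This happens for some $t\ge(1-\epsilon')\tau\ge(1-\epsilon')/n$. So our first allocation has utility vector at least $(1-\epsilon')^2f(\tau)$.

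The second allocation serves only small agents. Their total demand is at most $nS/k$, so
\[
\sum_{j\text{ small}}d_je_j\le\int_0^{nS/k}\min\Bigl\{1,\frac S{kz}\Bigr\}\,dz=\frac Sk(1+\ln n).
\]
We round in sorted order, as in~\cite{ST}. Starting at $0$, lay out consecutive half-open intervals of lengths $e_j/\gamma\le1$, in the order of the agents. At time $z\in[0,1)$, connect the agents whose intervals contain one of the points $z,z+1,z+2,\dots$. Agent $j$ is then connected for time $e_j/\gamma$.

The agent at the point $z$ has demand at most $S/k$. For $h\ge1$, the agent at $z+h$ has demand at most the average demand over $[h-1,h)$. So the total demand is at most $S/k+\sum_jd_je_j/\gamma\le S$, and the allocation is feasible.

Run the first allocation for time $1/(1+\gamma)$ and the second for time $\gamma/(1+\gamma)$. By Lemma~\ref{lem:structure}, every agent $i$ receives at least $(1-\epsilon')^2u^*_i/(1+\gamma)$. Finally, $(1-\epsilon')^2\ge1/(1+\epsilon)$. \qed
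\end{proof}

\subsection{A Matching Lower Bound}

We use the following consequence of ETH~\cite{IPZ}: \textsc{3-Coloring} cannot be decided in time $2^{o(\nu)}$, where $\nu$ is the number of vertices plus edges.

\begin{theorem}\label{thm:starhard}
Fix $a,b\in[0,1]$. If $a+b\ge1$, then element-wise factor $O(\log^bn)$ is attainable on stars in time $|\mathcal I|^{O(\log^an)}$. If $a+b<1$ and ETH holds, then it is not.
\end{theorem}

The first statement is Theorem~\ref{thm:staralg} with $k=2+\lfloor\log^an\rfloor$. For the second, we again build a pruner. Lemma~\ref{lem:count} requires that configurations have few agents, so a coloring must be encoded by a few choices from long lists. It also requires that the favored agents get much of the time, so little time can be spent on serving list entries that were not chosen. The next lemma meets both needs: a single coloring uses all entries equally often. A \emph{selection} consists of one entry from each list.

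\begin{lemma}\label{lem:lists}
Suppose that $\nu\le kJ$, and put $K:=27^J$. Given candidates $\kappa_0,\dots,\kappa_{J-1}$ on a common vertex set, and a non-empty set $Y$ of indices, one can construct in time $\mathrm{poly}(k,K)$ a collection of $3k$ lists of $K$ integers each, such that:
\begin{enumerate}
\item[(i)] If some selection has sum $1$ or $-2$, then $\kappa_j$ is good for some $j\in Y$.
\item[(ii)] If $\kappa_j$ is good, then there is a random selection whose choice from each list is uniform, with the following sum. If $j\notin Y$, the sum is always $0$. If $j\in Y$, it is $1$ with probability $2/3$ and $-2$ with probability $1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce variables over $\mathbb Z_3$: a color $\chi_v$ for each vertex and a selector $p_j$ for each candidate. Impose the following constraints:
\begin{itemize}
\item $p_j\ne2$ for all $j$, $p_i+p_j\ne2$ for all $i\ne j$, and $\sum_jp_j\ne0$;
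\item $\chi_u-\chi_v\ne0$ for each edge $uv$;
\item $\chi_v-\sum_j\kappa_j(v)p_j\ne1$ and $\chi_v-\sum_j\kappa_j(v)p_j\ne2$ for each vertex $v$ on which the candidates are defined.
\end{itemize}
They say that one selector $p_j$ is $1$, the others are $0$, and $\chi$ is a proper coloring that extends $\kappa_j$. Write $x=(\chi,p)$. Each constraint has the form $\varphi(x)+\varphi_0\ne0$, where $\varphi$ is linear and $\varphi_0$ is a constant. Also put $\psi(x):=\sum_{j\in Y}p_j$.

Split the vertices and edges of $H$ into $k$ blocks of at most $J$ objects each. Let $V_\ell$ contain all selectors, and the colors of the vertices and edge endpoints in block $\ell$. Then $|V_\ell|\le3J$, and each constraint involves only the variables of some one $V_\ell$.

For each $\ell$ and each $i\in\{1,2,3\}$, make a list indexed by the assignments $y^{i,\ell}\in\mathbb Z_3^{V_\ell}$. Repeat all entries equally often to reach length $K$. Let $[\cdot]\in\{0,1,2\}$ denote a residue viewed as an integer. For a selection, define $E_0:=[\psi(y^{2,1})]-[\psi(y^{1,1})]$, and let $E_1,E_2,\dots$ be the following integers:
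\begin{itemize}
\item $[y^{i,\ell}_\xi]-[y^{i,\ell'}_\xi]$, for each $i$, each $\ell<\ell'$ and each variable $\xi\in V_\ell\cap V_{\ell'}$;
\item $2^{[\varphi(y^{1,\ell})]}+2^{[\varphi(y^{2,\ell})+\varphi_0]}+2^{[\varphi(y^{3,\ell})-\varphi_0]}-7$, for each constraint, where $V_\ell$ contains its variables.
\end{itemize}
An integer of the second kind is $0$ exactly when its three residues are distinct. Always $|E_0|\le2$ and $|E_m|\le5$. Each $E_m$ is a sum of terms that depend on at most one list each. So we can define the list entries in such a way that every selection has sum $\sum_{m\ge0}8^mE_m$.

For (i), suppose that the sum is $1$ or $-2$. By the digit rule, $E_0$ equals the sum and all other $E_m$ are $0$. So, for each $i$, the assignments $y^{i,\ell}$ are restrictions of one global assignment $y^i$, and $x:=y^2-y^1$ satisfies all constraints. Since $E_0\ne0$, we have $\psi(x)\ne0$. Thus $x$ selects a good candidate whose index is in $Y$.

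For (ii), let $x$ be a solution with $p_j=1$. Choose a uniformly random global assignment $y$, and select the restrictions of $y^1=y$, $y^2=y+x$ and $y^3=y-x$, choosing uniformly among repeated entries. Each choice is uniform on its list. For every constraint, the three residues are $\varphi(y)$ and $\varphi(y)\pm(\varphi(x)+\varphi_0)$, which are distinct. So the sum is $E_0=[\psi(y)+\psi(x)]-[\psi(y)]$. Here $\psi(y)$ is uniform, and $\psi(x)$ is $1$ if $j\in Y$ and $0$ otherwise. \qed
\end{proof}

\paragraph{The instance.}
Let $h,R\ge2$ be integers, let $J:=R^h$, and suppose that $\nu\le kJ$. Write each index in base $R$ as $j=\sum_{c=0}^{h-1}j_cR^c$. For each $c\in\{0,\dots,h-1\}$ and $t\in\{1,\dots,R-1\}$, \emph{test $(c,t)$} consists of the $3k$ lists of Lemma~\ref{lem:lists} for $Y=\{j:j_c\ge t\}$.

Number the lists of all tests by $2,\dots,T$. Choose an integer $B>(3k+1)Z$, where $Z\ge2$ bounds the absolute values of all entries. Put
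\[
L:=B^{T+1},\quad \omega_c:=(h+1)^h+(h+1)^c,\quad W:=\sum_c\omega_c,\quad \rho:=W+1,\quad \eta:=\frac1{4J}.
\]
The agents are \emph{items} and \emph{hosts}. The items are:
\begin{itemize}
\item \emph{Entries.} For each entry $z$ of list number $\iota$, one item of demand $\rho L+B^\iota+z$.
\item \emph{Flags.} For each test, $K$ \emph{blank} flags of demand $\rho L+B+\frac14$, another $2K/3$ flags of demand $\rho L+B-1$, and $K/3$ flags of demand $\rho L+B+2$. Their \emph{values} are $0$, $-1$ and $2$, respectively.
\item \emph{Tokens.} For each $c$ and each $t\in\{0,\dots,R-1\}$, $K$ tokens of \emph{class} $c$ and \emph{grade} $t$, of demand $\omega_cL+(R-1-t)R^c\eta$. Higher grades are lighter.
\item \emph{Fillers.} For each $j\in\{0,\dots,J-1\}$, $2^j$ fillers of \emph{index} $j$, of demand $L/2+j\eta$.
\end{itemize}
The supply is $S:=2(3k+2)\rho L$. We refer to a host of demand $S-z$ as a \emph{bin of capacity $z$}, since it leaves room $z$ for items. The bins are:
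\begin{itemize}
\item For each test $(c,t)$, $K$ \emph{test bins} of capacity
\[
(3k+1)\rho L+B+\sum_{\iota\text{ in the test}}B^\iota+\omega_cL+\tfrac14+(R-1-t)R^c\eta .
\]
\item For each test, $K/3$ \emph{spare bins} of capacity $3(\rho L+B)+\frac34$.
\item $K$ \emph{main bins} of capacity $WL+L/2+(J-1)\eta$.
\item For each filler, one \emph{reserve bin} of capacity $L/2+\frac14$.
\end{itemize}
All capacities are below $S/2$, so no two hosts can be connected together. The number of hosts is $M\le\frac43h(R-1)K+2K\le2hRK$. A main bin that holds one token of each class $c$, of grade $t_c$, has remaining room
\begin{equation}\label{eq:room}
L/2+\eta\sum_ct_cR^c .
\end{equation}
The tests will determine which tokens are left for the main bins, and hence which fillers fit in them.

\begin{lemma}\label{lem:fillers}
If $\kappa_{j^*}$ is the only good candidate, then every filler of index at most $j^*$ has leximin utility at least $1/(4hR\,2^{j^*})$.
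\end{lemma}
\begin{proof}
Call these fillers \emph{light}, and the other fillers \emph{heavy}.

\emph{A reference allocation.} Connect each host for time $1/M$, and fill the bins as follows, interpreting probabilities as fractions of this time. Each test bin of test $(c,t)$ holds the random selection of Lemma~\ref{lem:lists}(ii) for $\kappa_{j^*}$, a flag of that test whose value cancels the sum, and a token of class $c$. Identical items are used equally often.
\begin{itemize}
\item If $t\le j^*_c$, the flag is not blank, and we take a token of grade $t-1$. The blank flags of the test go in triples into its spare bins.
\item If $t>j^*_c$, the flag is blank, and we take a token of grade $t$. The other flags of the test go into its spare bins, in triples of values $(-1,-1,2)$.
\end{itemize}
In each class $c$, the $K$ tokens of grade $j^*_c$ remain. Put one of each class in every main bin. By~\eqref{eq:room}, there is room left for any one light filler. Let the light fillers share this room equally over time. There are fewer than $2^{j^*+1}$ of them, so each receives at least
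\[
\lambda:=\frac{K}{M\,2^{j^*+1}}\ge\frac1{4hR\,2^{j^*}}
\]
from the main bins. Finally, put each filler in its reserve bin. Every agent receives at least $1/M$, and the entries, flags and tokens receive exactly $1/M$.

\emph{Every bin is tight.} Fix a leximin-optimal allocation. It also gives everyone at least $1/M$. So it connects each host for exactly $1/M$, and one host is connected at all times.

Let the \emph{price} of an entry, flag or token be the integer part of its demand, and let fillers have price $0$. The total price in a test bin or spare bin is at most the integer part of its capacity. Entries and flags do not fit in a main bin, and token prices are multiples of $L$, so the price in a main bin is at most $WL$. The price in a reserve bin is $0$.

The reference allocation meets all these bounds with equality at all times, while giving each item of positive price exactly $1/M$. Therefore the leximin-optimal allocation also meets them at all times, and also gives each such item exactly $1/M$.

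\emph{The contents of the bins.} A test bin holds at most $3k+1$ entries and flags, since each has demand above $\rho L$. By the digit rule, a tight test bin of test $(c,t)$ holds exactly a selection from its own lists, one flag whose value cancels the sum, and tokens of total price $\omega_cL$. The numbers $\omega_0,\dots,\omega_{h-1}$ are distinct and lie strictly between $(h+1)^h$ and $2(h+1)^h$. So there is exactly one token, and it has class $c$.

A main bin holds at most $h$ tokens, as $W<(h+1)^{h+1}$. By the digit rule in base $h+1$, a tight main bin holds one token of each class.

\emph{Heavy fillers use only reserve bins.} If $t>j^*_c$, then by Lemma~\ref{lem:lists}(i) the flag in a test bin of test $(c,t)$ is always blank. The capacity then forces its token to have grade at least $t$. For each class $c$, there are $(R-1-j^*_c)K$ such bins, and the same number of tokens of grade above $j^*_c$. Hence these tokens spend all of their time in those bins.

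It follows that the tokens in a main bin have grades $t_c\le j^*_c$. By~\eqref{eq:room}, no heavy filler fits with them. Tight test bins and spare bins have room less than $1$, so they hold no fillers at all.

\emph{Conclusion.} Let $w$ be the utility vector of the allocation that fills the reserve bins as the leximin-optimal allocation does, and all other bins as the reference allocation does. By the above, $w$ agrees with $u^*$ on all agents except the light fillers, and it gives each light filler at least $\lambda$. If a light filler $i$ had $u^*_i<\lambda$, then Lemma~\ref{lem:bottleneck} would give an agent $i'$ with $w_{i'}<u^*_{i'}<\lambda$. There is no such agent. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:starhard}]
Let $a+b<1$, and suppose that the algorithm exists. Choose constants $a'>a$ and $h\ge2$, with $a'$ rational and $h$ an integer, such that $a'+b<1-1/h$. Given $H$, let $R\ge2$ be the least integer for which $J=R^h$ and $k=\lceil J^{a'}\rceil$ satisfy $kJ\ge\nu$. Then $J^{1+a'}=\Theta(\nu)$. The instance above can be built in time $2^{O(J)}$, so $|\mathcal I|=2^{O(J)}$ and $\log n=O(J)$.

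Every demand is at least $L/2$. So a feasible configuration has at most $Q:=2S/L=4(3k+2)\rho$ agents, and $\rho$ depends only on $h$. By Lemma~\ref{lem:fillers}, we may apply Lemma~\ref{lem:count} with $D=1$ and $\theta=1/(4hR)$. It yields a $J$-pruner from any element-wise factor below
\[
\frac{J}{8hRQ}=\Omega\bigl(J^{1-1/h-a'}\bigr).
\]
The factor of the algorithm is $O(J^b)$, which is smaller than this for large $\nu$. Each call takes time $2^{O(J^{1+a})}=2^{o(\nu)}$. By Lemma~\ref{lem:prune}, \textsc{3-Coloring} can be decided in time $2^{o(\nu)}$, contradicting ETH. \qed
\end{proof}

\section{Conclusion and Future Work}

On trees, the utility of the worst-off household can be approximated to any accuracy in polynomial time, but the best factor for the whole sorted leximin vector is $\Theta(\log n)$, unless P${}={}$NP. On stars, a constant factor is attainable in quasi-polynomial time and, under ETH, not in polynomial time. Several questions remain open.

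\paragraph{General Graphs.}
With the supply $(1+\epsilon)S$, our bounds leave a gap between $\Omega(\log n)$ and $O(\log^2n)$. By Theorem~\ref{thm:upper}, any better utilitarian solver improves the upper bound.

\paragraph{Household-Wise Guarantees.}
On trees, we rule out the factor $n^{1/2-\epsilon}$, while serving the agents in turn gives the factor $n$. What is the right exponent?

\paragraph{The Constant on Stars.}
Can quasi-polynomial time give a factor below $2$?

\paragraph{General Utilities.}
Step~3 in Lemma~\ref{lem:scale} relies on the fact that a connected agent obtains its full utility. Does a logarithmic factor remain attainable when households value different hours differently?

\end{document}
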